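# ON FUNCTIONALS OF A DENSITY: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated plug-in estimator of a nonlinear functional of a density is considered. For a bounded density, a smooth compactly supported kernel and truncated functionals with bounded second derivatives, the almost sure remainder estimate of Nadaraya and Sokhadze is proved by counting the terms of one moment, and its $O$ is improved to $o$. Strong consistency follows under conditions on the bias and the linear term which their argument also uses. Asymptotic normality follows under moment conditions and a bandwidth condition stronger than theirs. Examples show that the consistency and normality theorems fail without these corrections.

2010 *Mathematics Subject Classification.* 62G07, 62G20.

*Key words and phrases.* Plug-in estimator, kernel estimator, method of moments, consistency, central limit theorem.

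## 1. Introduction

A functional of an unknown density can be estimated by substituting a kernel estimator for the density. Integral functionals over expanding intervals were studied in [1], and general functionals in [2]. D. Mason, E. Nadaraya and G. Sokhadze [3] treated integral functionals by a short argument based on McDiarmid's inequality. In [4], Nadaraya and Sokhadze carried this argument over to general, possibly unbounded, functionals.

Let $X,X_1,X_2,\dots$ be independent random variables with density $f$. For a kernel $K$ and bandwidths $h_n>0$, put

$$k_y(x)=\frac1{h_n}K\Big(\frac{x-y}{h_n}\Big),\qquad \widehat f_n=\frac1n\sum_{i=1}^n k_{X_i},\qquad f_n=E\widehat f_n .$$

The value $\mathfrak Mf$ is estimated by $\mathfrak M_n\widehat f_n$, where $\mathfrak M_n$ is a truncation of $\mathfrak M$ to an interval $[-s_n,s_n]$. Write

$$\mathfrak M_n\widehat f_n-\mathfrak M_nf_n=S_n+R_n,\qquad S_n=\mathfrak M_n'(f_n)(\widehat f_n-f_n). \tag{1}$$

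The central result of [4] is its Theorem 1. If the second derivative of $\mathfrak M_n$ is $O(d_n)$ in the Sobolev norm of order $m$, then, under regularity conditions on $f$, $K$ and $h_n$,

$$R_n=O\Big(\frac{d_n\log n}{nh_n^{2m+1}}\Big)\quad\text{with probability 1}. \tag{2}$$

Consistency and asymptotic normality are deduced from it.

The proofs in [4] use McDiarmid's inequality, a separate estimate of the expected norm, Hoeffding's inequality and a uniform convergence rate for $\widehat f_n$. One could instead appeal to Pinelis' martingale inequality [5]. We replace all these tools by one elementary count, followed by Markov's inequality and the Borel–Cantelli lemma. The count proves (2) under weaker conditions, improves it to $o(\cdot)$, and also bounds $S_n$.

The other two theorems of [4] need correction when the derivative condition is read as it is applied there. Its consistency proof uses two facts that do not follow from its hypotheses. We assume them, one in a weaker form, and prove consistency at the same truncation level. Its central limit theorem requires a stronger bandwidth condition. Section 6 gives counterexamples to the uncorrected statements.

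The method of moments is classical. For scalar sums the count below appears in [6, Section 2.1], and D. Kane and J. Nelson [7] apply a related graph count to the off-diagonal part of a squared norm. The splitting of the integrated squared error into a diagonal sum and a degenerate $U$-statistic is used by P. Hall [8]. Sharper $U$-statistic inequalities, and a law of the iterated logarithm for $m=0$, are obtained by deeper methods in [9] and [10]. We use none of these results and claim no novelty for the method itself.

## 2. Notation and Conditions

Let $W_m$ be the space of $m$ times continuously differentiable functions on $\mathbb R$ with finite norm $\|g\|_m=(g,g)_m^{1/2}$, where

$$(g_1,g_2)_m=\sum_{j=0}^m\int g_1^{(j)}(x)\,g_2^{(j)}(x)\,dx .$$

Restriction to $[-s_n,s_n]$ does not increase the norm, so we regard $\mathfrak M_n$ as a functional on $W_m$. The conditions are as follows:

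**(f)** $f\le C_f<\infty$;

**(k)** $K\ge0$ is $m$ times continuously differentiable, vanishes outside $[-\rho,\rho]$, and has integral 1;

**(h)** $h_n\to0$, and $h_n\ge c\log n/n$ for some $c>0$;

**(d)** $\mathfrak M_n$ is twice differentiable, and for some numbers $d_n>0$,

$$|\mathfrak M_n''(g)(v,v)|\le Cd_n\|v\|_m^2,\qquad g,v\in W_m .$$

The first three are contained in the conditions of [4]. Condition **(d)** is the second-derivative part of condition ($\mathfrak M$3)(iv) of [4]. The printed inequality does not distinguish the point $g$ from the direction $v$, and we take it in the form in which it is applied in [4, (8)–(10)]. There $d_n=d(s_n)$, where the increasing function $d$ is built from a bound for $1/f$. The form of $d$ plays no role here.

By Taylor's formula,

$$|R_n|\le Cd_n\|\widehat f_n-f_n\|_m^2 . \tag{3}$$

This is our only use of **(d)**. It therefore suffices that, with probability 1 and for large $n$, **(d)** hold on the segment joining $f_n$ to $\widehat f_n$.

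From now on $n$ is so large that $h_n\le1$. A change of variable gives

$$\|k_y\|_m^2=\sum_{j=0}^m\frac1{h_n^{2j+1}}\int\big(K^{(j)}\big)^2\le\frac{\|K\|_m^2}{h_n^{2m+1}}=:a_n^2 .$$

Since $f_n^{(j)}=Ek_X^{(j)}$, Jensen's inequality gives $\|f_n\|_m\le a_n$. By Fubini's theorem and the Riesz representation, $\ell(f_n)=E\ell(k_X)$ for every continuous linear functional $\ell$ on $W_m$.

## 3. Remainder Estimation

**Moment inequality.** *Let $0<q\le1$, and let $G$ be a symmetric measurable function such that, for all $x,y$,*

$$|G(x,y)|\le1,\qquad EG(X,y)=0,\qquad E|G(X,y)|\le q^2 . \tag{4}$$

*Put $U=\sum_{i\ne j}G(X_i,X_j)$, where $1\le i,j\le n$. Then $EU^p\le(enpq)^p$ for every positive even $p\le nq$.*

*Proof.* Expand $EU^p$ into terms $E\prod_{l=1}^pG(X_{i_l},X_{j_l})$. A term vanishes if one of its indices occurs only once. Hence only terms with $r\le p$ distinct indices remain, and for each $r$ there are at most $\binom nr p^{2p}$ of them.

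Each such term is at most $q^r$ in absolute value. For $q=1$ this is obvious. In general, every index shares a factor with a smaller or a larger index. Reversing the order if necessary, we may suppose that at least $r/2$ indices $i$ share a factor with a smaller one. Keep one such factor for each of these $i$, and bound all other factors by 1. Take absolute values and integrate over these $X_i$ in decreasing order of $i$. At its turn $X_i$ occurs in just one factor, which contributes at most $q^2$.

Thus, with $t=p/(nq)\le1$,

$$EU^p\le p^{2p}\sum_{r\le p}\binom nr q^r\le p^{2p}\,t^{-p}(1+qt)^n\le(enpq)^p. \qquad\square$$

Take $p=2\lceil\log n\rceil$. If $p\le nq$, Markov's inequality gives $P\{|U|>e^2npq\}\le e^{-p}\le n^{-2}$. So if $G_n,q_n$ satisfy (4) for large $n$ and $nq_n/\log n\to\infty$, the Borel–Cantelli lemma gives, with probability 1,

$$\sum_{i\ne j}G_n(X_i,X_j)=O(nq_n\log n). \tag{5}$$

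We apply this to

$$G_n(x,y)=\frac{(k_x-f_n,\;k_y-f_n)_m}{4a_n^2}.$$

By Section 2, this function satisfies (4) with $q_n=1$. The $n$ diagonal terms are at most 1 each, so for any admissible $q_n$,

$$\|\widehat f_n-f_n\|_m^2=\frac{4a_n^2}{n^2}\sum_{i,j=1}^nG_n(X_i,X_j)=O\Big(\frac{1+q_n\log n}{nh_n^{2m+1}}\Big) \tag{6}$$

with probability 1. **With $q_n=1$, relations (3) and (6) prove (2).**

A smaller $q_n$ is also admissible. Since $(k_x,k_y)_m=0$ for $|x-y|>2\rho h_n$, we have

$$E|(k_X,k_y)_m|\le4\rho C_fh_n\,a_n^2\quad\text{for every }y.$$

As $f_n$ is an average of the functions $k_x$, the same bound holds for each of the four terms in the expansion of $(k_X-f_n,k_y-f_n)_m$. Hence (4) holds for large $n$ with $q_n^2=4\rho C_fh_n$, and $nq_n/\log n\to\infty$ by **(h)**. We have proved the following.

**Theorem 1.** *Under the conditions* **(f)**, **(k)**, **(h)** *and* **(d)**, *with probability 1,*

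$$R_n=O\Big(\frac{d_n\big(1+\sqrt{h_n}\,\log n\big)}{nh_n^{2m+1}}\Big)=o\Big(\frac{d_n\log n}{nh_n^{2m+1}}\Big).$$

*Remark.* If $nh_n^{2m+1}\to\infty$, the bound (6) with this $q_n$ tends to zero, as one sees by considering $h_n\le\log^{-2}n$ and $h_n>\log^{-2}n$ separately. If also $f\in W_m$, then $\|f_n-f\|_m\to0$, and so $\widehat f_n\to f$ in $W_m$ with probability 1. In that case **(d)** is needed only in a fixed ball about $f$.

## 4. Consistency

In [4] the bandwidth and the truncation level are chosen so that, for a fixed $\varepsilon>0$,

$$\frac{\log n}{nh_n^{2m+1}}\longrightarrow0,\qquad \frac{d_n\log n}{nh_n^{2m+1}}=\varepsilon . \tag{7}$$

For this choice, (2) shows only that $R_n=O(\varepsilon)$. Theorem 1 shows that $R_n\to0$ with probability 1.

It remains to consider the linear term. Put $Z_n(y)=\mathfrak M_n'(f_n)k_y$ and $B_n=\sup_y|Z_n(y)|$. Then

$$S_n=\frac1n\sum_{i=1}^n\{Z_n(X_i)-EZ_n(X)\}. \tag{8}$$

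Let $z_n=(Z_n-EZ_n(X))/(2B_n)$, with $z_n=0$ if $B_n=0$. The function $z_n(x)z_n(y)$ satisfies (4) with $q=1$. So (5) gives, with probability 1,

$$S_n^2=\frac{4B_n^2}{n^2}\sum_{i,j=1}^nz_n(X_i)z_n(X_j)=O\Big(\frac{B_n^2\log n}{n}\Big).$$

Consider two deterministic conditions:

**(z1)** $B_n=o\big(\sqrt{n/\log n}\,\big)$;

**(b)** $\mathfrak M_nf_n\to\mathfrak Mf$.

The proof in [4] relies on both. It asserts **(b)** in connection with its formulas (4)–(6). After its formula (20) it asserts $B_n=O(h_n^{-m})$, which under (7) implies **(z1)**. Example 1 below shows that neither can be omitted. Combining the two estimates in (1), we obtain the next result.

**Theorem 2.** *Let* **(f)**, **(k)**, **(h)**, **(d)** *and* **(z1)** *hold, and let $d_n\log n/(nh_n^{2m+1})$ be bounded, as it is under* (7). *Then $\mathfrak M_n\widehat f_n-\mathfrak M_nf_n\to0$ with probability 1. Consequently,*

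$$\mathfrak M_n\widehat f_n\longrightarrow\mathfrak Mf\quad\text{with probability 1}$$

*if and only if* **(b)** *holds.*

*Remark.* A slower truncation makes **(z1)** and **(b)** unnecessary as hypotheses. Suppose, as in [4], that $f\in W_m$, that $\mathfrak M_nf\to\mathfrak Mf$, and that $\|\mathfrak M_n'(g)\|\le Cd_n$. Then $|\mathfrak M_n\widehat f_n-\mathfrak M_nf|\le Cd_n\|\widehat f_n-f\|_m$. By (6), strong consistency holds whenever

$$d_n\Bigg(\|f_n-f\|_m+\sqrt{\frac{\log n}{nh_n^{2m+1}}}\Bigg)\longrightarrow0 .$$

Under the first relation in (7), this is so for all sufficiently slowly growing $d_n$.

## 5. Central Limit Theorem

In [4] the limiting variance comes from a formal passage to the limit in the moments of $Z_n(X)$. We state the property used there as a condition:

**(z2)** $\operatorname{Var}Z_n(X)\to\sigma^2$ and $\sup_nEZ_n^4(X)<\infty$.

By (8) and Lyapunov's theorem, $\sqrt n\,S_n\stackrel d\to N(0,\sigma^2)$. For $\sigma=0$, Chebyshev's inequality suffices.

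The off-diagonal terms in (6) have mean zero, so $E\|\widehat f_n-f_n\|_m^2\le4a_n^2/n$. By (3) and Markov's inequality, $\sqrt n\,R_n\to0$ in probability provided that

$$\frac{d_n}{\sqrt n\,h_n^{2m+1}}\longrightarrow0 . \tag{9}$$

This proves the following.

**Theorem 3.** *If* **(f)**, **(k)**, **(h)**, **(d)**, **(z2)** *and* (9) *hold, then*

$$\sqrt n\,\big\{\mathfrak M_n\widehat f_n-\mathfrak M_nf_n\big\}\stackrel d\longrightarrow N(0,\sigma^2).$$

Theorem 3 of [4] has (7) in place of (9). Example 2 shows that it is false in that form.

## 6. Examples

The proofs above do not depend on this section. Let $m=0$, let $f$ be the standard normal density, and let $K$ be even. Take $d(x)=x$ and $s_n=d_n=\varepsilon nh_n/\log n$. Then (7) holds for both bandwidths used below.

**Example 1.** Let $h_n=n^{-1/5}$. Choose a smooth compactly supported function $\psi$ with $\psi(t)=t$ for $|t|\le1$. For $|\omega|\le1$ and $\gamma\le1/2$, put

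$$\ell(g)=\int_{-1}^1\omega(x)g(x)\,dx,\qquad \mathfrak M_ng=n^{\gamma-1/10}\,\psi\big(n^{1/10}\ell(g-f)\big),\qquad\mathfrak M=0 .$$

The first two derivatives of $\mathfrak M_n$ are $O(n^{3/5})=O(d_n)$, uniformly in $g$. For each fixed $g$ we have $\mathfrak M_ng=0=\mathfrak Mg$ for large $n$. Thus the functionals meet the requirements of [4], read as in Section 2.

(i) Take $\omega=1$ and $\gamma=2/5$. Taylor's formula gives $\ell(f_n-f)\sim-\kappa n^{-2/5}$, where $\kappa=f(1)\int u^2K(u)\,du>0$. Hence $\mathfrak M_nf_n\to-\kappa$. Since $|\ell(k_y)|\le1$, we have $B_n=O(n^{2/5})$, so **(z1)** holds. By Theorem 2, $\mathfrak M_n\widehat f_n\to-\kappa\ne\mathfrak Mf$ with probability 1.

(ii) Take $\omega(x)=\operatorname{sign}x$ and $\gamma=1/2$. By symmetry $\ell(f_n)=\ell(f)=0$, so **(b)** holds. The variables $\ell(k_{X_i})$ are centred and bounded by 1, and their variance tends to $P\{|X|<1\}$. Therefore $\mathfrak M_n\widehat f_n=\sqrt n\,\ell(\widehat f_n)$ with probability tending to 1, and its limit law is $N(0,P\{|X|<1\})$. The estimator is again inconsistent.

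**Example 2.** Let $h_n=n^{-1/2}$, and put

$$\mathfrak Mg=\int_{-\infty}^\infty g^2,\qquad\mathfrak M_ng=\int_{-s_n}^{s_n}g^2 .$$

Conditions **(d)** and **(b)** hold. Also $Z_n(y)\to2f(y)$ boundedly, so **(z1)** and **(z2)** hold, with $\sigma^2=4\operatorname{Var}f(X)$. The remainder is $R_n=\int_{-s_n}^{s_n}(\widehat f_n-f_n)^2$.

Since $0\le f_n\le C_f$, we have $\|k_y-f_n\|_0^2=a_n^2+O(1)$ uniformly in $y$. Together with (5), this gives, with probability 1,

$$\|\widehat f_n-f_n\|_0^2=\frac{a_n^2}n\Big(1+O\big(\sqrt{h_n}\log n\big)\Big)\sim\frac{\|K\|_0^2}{\sqrt n}.$$

The part of this integral over $|x|>s_n$ has mean at most

$$\frac{a_n^2}{n}\,P\{|X|>s_n-\rho h_n\}=o(n^{-1/2}).$$

Hence $\sqrt n\,R_n\to\|K\|_0^2$ in probability, and

$$\sqrt n\,\big\{\mathfrak M_n\widehat f_n-\mathfrak M_nf_n\big\}\stackrel d\longrightarrow N\big(\|K\|_0^2,\sigma^2\big).$$

The limit is not centred, although (7) holds. Here **(d)** is also valid with $d_n=1$. So the first rate in Theorem 1 is attained, and convergence to zero in (9) cannot be replaced by boundedness.
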